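# Testing Independence between the Levels of a Multilevel Network: Optimal Rates, Exact Power and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multilevel stochastic block model, a network of individuals is tied to a network of organizations by letting the block of each individual depend on that of their organization. Testing for this dependence was left open when the model was introduced. We treat the problem at bounded average degree, where blocks cannot be estimated consistently, for any numbers of blocks and very general organization sizes. The weakest detectable dependence is given by a product formula with one factor per level. Each factor jumps when its level crosses its own information-theoretic recovery threshold, and the proof does not require knowing where that threshold lies. A permutation test, valid in finite samples, attains the rate in all four resulting regimes. In three regimes we find the exact limit of the likelihood ratio, assuming that the recoverable levels have blocks with distinct degrees. In the fourth, where neither network reveals its blocks, we find the sharp threshold for two blocks.

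*Keywords:* Multilevel network, Stochastic block model, Independence test, Minimax rate, Contiguity

## 1 Introduction

A multilevel network records ties between individuals, ties between organizations, and the organization of each individual. Its analyst must first decide whether the two levels have anything to do with each other. Chabert-Liddell et al. (2021) formalized this question in their multilevel stochastic block model (MLVSBM) and decided it by a penalized likelihood criterion. They asked for a statistical test, and named the obstacle: variational inference understates the uncertainty of the estimates.

The obstacle is most serious when degrees are bounded. A positive fraction of the nodes is then misclassified by every method. Below a critical density, no method even beats random guessing. We call a level *visible* if all its blocks can be told apart better than by chance, and *hidden* if it lies strictly below that density. One might expect independence to be untestable once a level is hidden. We show that it remains testable, and determine at what price.

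**Our contribution.** Let there be $N$ individuals in organizations of sizes $m_1,\dots,m_M$. Let $\rho^2$ be the mean square contingency between the block of an individual and that of their organization. Theorem 1 shows that the smallest detectable $\rho$ has the following order.

| | Organizations visible | Organizations hidden |
|---|---|---|
| **Individuals visible** | $N^{-1/2}$ | $(\sum_j m_j^2)^{-1/4}$ |
| **Individuals hidden** | $N^{-1/4}$ | $(N/\sum_j m_j^2)^{1/4}$ |

For bounded organizations the rate is thus $N^{-r/4}$, where $r$ is the number of visible levels. The lower bound holds for all tests, whatever their computational cost. A single permutation test attains it.

Theorem 2 gives the exact asymptotic error of the best test in the three regimes with a visible level. It also identifies the Fisher information for the dependence, and an efficient chi-square test. Theorem 3 gives a sharp threshold when both levels are hidden and have two blocks.

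**Related works.** Gao et al. (2022) test the association between the communities of two networks on the same nodes by permuting a pseudo-likelihood ratio. Fosdick and Hoff (2015) test a network against nodal attributes, and Wen and Szabó (2026) consider latent position graphs. Sawaya and Olhede (2026) test dependence between edges given the blocks, which is a different question. To our knowledge, neither the optimal rates nor the limit experiments were known at bounded degree, even for two networks on the same nodes.

Yang et al. (2024) and Gong et al. (2026) find thresholds for detecting or recovering communities in multilayer networks with correlated labels. When every organization has one member, the setting of Theorem 3 is of their kind. What that theorem adds is the effect of the affiliation.

Several of our tools are borrowed. The test uses statistics in the style of Mantel (1967), centered as in Székely and Rizzo (2014). The second moment and cycle computations for one block model come from Mossel et al. (2015) and Banks et al. (2016). Truncating a second moment by the posterior overlap is due to Coja-Oghlan et al. (2018), and was developed for general block models by Mossel et al. (2025). Lemma 5 is a variant of the pinning argument of Montanari (2008). Cycles passing through two sources of data appear in Lu and Sen (2023).

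**Outline of the paper.** Section 2 sets out the model and the two kinds of level. Section 3 presents the test and the main theorems. Section 4 treats two blocks, and Section 5 discusses the scope of the results. All proofs are in the appendices.

## 2 The sparse multilevel stochastic block model

**Dataset.** We observe an undirected graph $X^I$ on $n_I=N$ individuals, an undirected graph $X^O$ on $n_O=M$ organizations, and the organization $A(i)$ of each individual $i$. The affiliation is deterministic, and organization $j$ has $m_j\ge1$ members. The *effective number of organizations* is
$$M_*=N^2\Big/\sum_j m_j^2\le M.$$
As $N\to\infty$ we assume:

- **A1.** $\max_j m_j=o(N)$. Equivalently, $M_*\to\infty$.
- **A2.** Removing any fixed number of organizations changes $\sum_j m_j^2$ by at most a bounded factor.

No relation between $M$ and $N$ is otherwise imposed.

**Model.** The blocks $Z^O_j\in\{1,\dots,Q_O\}$ are independent with law $\pi^O$. Given them, the blocks $Z^I_i\in\{1,\dots,Q_I\}$ are independent, with
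$$\mathbb P(Z^I_i=k\mid Z^O_{A(i)}=l)=\gamma_{kl}.$$
Put $\pi^I=\gamma\pi^O$. Given all blocks, links are independent. At level $L\in\{I,O\}$, nodes in blocks $k$ and $l$ are linked with probability $\alpha^L_{kl}/n_L$. The integers $Q_L\ge2$, the vectors $\pi^L$ and the symmetric matrices $\alpha^L$ are fixed. All their entries are positive, and $\alpha^L$ is nonsingular.

**Independence.** Choose $\phi:\{1,\dots,Q_I\}\to\mathbb R^{Q_I-1}$ with mean zero and identity covariance under $\pi^I$. Choose $\psi$ likewise for $\pi^O$. There is a unique matrix $h$ such that
$$\gamma_{kl}=\pi^I_k\big(1+\phi(k)^\top h\,\psi(l)\big).$$
Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. We measure dependence by
$$\rho=\|h\|,\qquad \rho^2=\sum_{k,l}\pi^O_l\frac{(\gamma_{kl}-\pi^I_k)^2}{\pi^I_k}.$$
Write $\mathbb P_h$ for the law of $(X^I,X^O)$, where $h$ may depend on $N$. By Proposition 1 of Chabert-Liddell et al. (2021), the two clusterings are independent exactly when $h=0$.

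**Visible and hidden levels.** Consider one level by itself, with $n$ nodes, independent blocks, parameters $(\pi,\alpha)$ and contrasts $\phi$. A sequence of block vectors $z$ is *typical* if its proportions tend to $\pi$. The confusion matrix of a clustering $Y$ is
$$C(z,Y)_{ky}=n^{-1}\#\{u:z_u=k,\ Y_u=y\}.$$
For a set $S$ of nodes, put $r(S)=n^{-1}\sum_{u\in S}\phi(Z_u)$. Estimators may be randomized.

- The level is **visible** if there are $\varepsilon>0$ and a clustering routine, with a fixed number of classes, such that for every typical $z$, given $Z=z$, the $Q$-th singular value of $C(z,Y)$ exceeds $\varepsilon$ with probability tending to one.
- It is **hidden** if, for some $c>1$, every estimated set $\widehat S$ in the model $(\pi,c\alpha)$ satisfies $r(\widehat S)\to0$ in probability.
- It is **regular** if the mean degrees $d_k=(\alpha\pi)_k$ are distinct.

Regularity is the condition on the parameters in the identifiability result of Chabert-Liddell et al. A regular level is visible: take $Y_u=\min(\deg u,Q)$ and use a Vandermonde determinant.

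In a hidden level all the $d_k$ equal some $d$, since otherwise the set of isolated nodes would be informative. We then choose the contrasts so that
$$\alpha_{kl}=d\big(1+\phi(k)^\top\Lambda\phi(l)\big),\qquad \Lambda=\operatorname{diag}(\lambda_a),\quad\lambda_a\ne0.$$
Abbe and Sandon (2018) prove that if $d\max_a\lambda_a^2>1$, some estimator keeps $\|r(\widehat S)\|$ bounded away from zero. A hidden level therefore has $s:=d\max_a\lambda_a^2<1$. We attach to it the quadratic form
$$\chi(S)=\sum_{a,b}\frac{d\lambda_a\lambda_b}{1-d\lambda_a\lambda_b}\,S_{ab}^2.$$

For a wide class of parameters, there is no third kind of level away from the critical density. A partition of the blocks is *equitable* if, for every class $\mathcal C$, the sum $\sum_{l\in\mathcal C}\alpha_{kl}\pi_l$ depends only on the class of $k$. A *symmetry* is a permutation of the blocks preserving $(\pi,\alpha)$.

**Proposition 1.** *Suppose that every equitable partition invariant under all symmetries has either one class or $Q$ classes. If some estimator has $\liminf\mathbb E\|r(\widehat S)\|>0$ in the model $(\pi,c'\alpha)$, then $(\pi,c\alpha)$ is visible for all $c>c'$.*

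*Consequently, every sequence of sizes has a subsequence along which, for some $c_*\in[0,\infty)$, the level $(\pi,c\alpha)$ is hidden for $c<c_*$ and visible for $c>c_*$.*

The hypothesis holds for regular levels, for levels with no nontrivial equitable partition, and for balanced assortative or disassortative planted partitions with any number of blocks. The proof is in Appendix A.

## 3 Statistical inference

### 3.1 An exact test

Let $\mathcal H$ be the space of symmetric $N\times N$ matrices with zero diagonal and zero row sums. Write $\widetilde U$ for the orthogonal projection of $U$ on $\mathcal H$, and put
$$t(U,V)=\sqrt{\frac{N(N-3)}2}\;\frac{\operatorname{tr}(\widetilde U\widetilde V)}{\|\widetilde U\|\,\|\widetilde V\|},\qquad 0/0=0.$$

> **Algorithm 1: test of independence at level $a$**
>
> 1. Cluster each graph separately by any routine, after shuffling its nodes at random.
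> 2. For $i\ne i'$, let $U^1_{ii'}$ indicate that $i$ and $i'$ are in the same cluster. Let $U^2_{ii'}$ be their number of common neighbors.
> 3. Let $V^1_{ii'}$ indicate that $A(i)$ and $A(i')$ are in the same cluster. Let $V^2_{ii'}$ indicate that $A(i)=A(i')$.
> 4. Fix one representative per organization. Let $V^3_{ii'}$ be the number of common neighbors of $A(i)$ and $A(i')$ if $i,i'$ are distinct representatives, and zero otherwise.
> 5. Set all diagonals to zero and compute $T=\sum_{p=1}^2\sum_{q=1}^3t(U^p,V^q)^2$.
> 6. Reject if at most a fraction $a$ of the permutations of the individuals, applied to $(U^1,U^2)$, give a value of at least $T$.

Under independence, $(U^1,U^2)$ is exchangeable and independent of the $V^q$. The test therefore has level at most $a$ for all $N\ge4$, all parameters and all clustering routines.

The space $\mathcal H$ is the irreducible representation of the symmetric group indexed by $(N-2,2)$. By Schur orthogonality, each $t^2$ has permutation mean at most one. The $p$-value is thus at most $6/T$. Rejecting when $T\ge6/a$ is also valid, and needs no resampling.

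### 3.2 The optimal separation rate

Define
$$q_I=\begin{cases}1&I\text{ visible},\\ N^{-1/2}&I\text{ hidden},\end{cases}\qquad q_O=\begin{cases}1&O\text{ visible},\\ M_*^{-1/2}&O\text{ hidden},\end{cases}\qquad \rho_*=(Nq_Iq_O)^{-1/2}.$$

**Theorem 1.** *Assume A1 and A2, and let each level be visible or hidden.*

1. *If $\rho/\rho_*\to0$, then $\|\mathbb P_h-\mathbb P_0\|_{\rm TV}\to0$. No test has power exceeding its level by more than $o(1)$, even if the $\pi^L$ and $\alpha^L$ are known.*
2. *If $\rho/\rho_*\to\infty$, and each visible level is clustered by a routine as in the definition of visibility, then $T\to\infty$ in $\mathbb P_h$-probability. The power of Algorithm 1 tends to one.*

Both parts hold for every sequence of directions $h/\|h\|$. The test does not need to be told which levels are hidden. Assumption A2 is used only in part 2, when $O$ is hidden. The proof is in Appendix C.

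### 3.3 Exact asymptotic power

For regular levels, define the single-level posterior means and their Gram matrices:
$$\bar\phi_i=\mathbb E_0[\phi(Z^I_i)\mid X^I],\quad J_I=\frac1N\sum_i\bar\phi_i\bar\phi_i^\top,\qquad \bar\psi_j=\mathbb E_0[\psi(Z^O_j)\mid X^O],\quad J_O=\frac1M\sum_j\bar\psi_j\bar\psi_j^\top.$$

**Theorem 2.** *Assume A1 and $\rho=O(\rho_*)$. Define $v$ in three cases.*

1. *If both levels are regular,*
$$v=N\operatorname{tr}(h^\top J_I\,h\,J_O).$$
2. *If $I$ is hidden and $O$ is regular,*
$$v=\tfrac N2\,\chi_I(hJ_Oh^\top).$$
3. *If $I$ is regular, $O$ is hidden and the $m_j$ are bounded,*
$$v=\tfrac12\sum_jm_j(m_j-1)\,\|h^\top J_Ih\|^2+\tfrac{N^2}{2M}\,\chi_O(h^\top J_Ih).$$

*Along any subsequence on which $v$ converges in law, $\log(d\mathbb P_h/d\mathbb P_0)$ has under $\mathbb P_0$ the same limit law as $\sqrt v\,\xi-v/2$, where $\xi$ is standard normal and independent of $v$. The smallest possible sum of the two error probabilities is therefore $2\,\mathbb P(\xi>\sqrt v/2)+o(1)$.*

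*In case 1, put $\Gamma=N^{-1/2}\sum_i\bar\phi_i\bar\psi_{A(i)}^\top$. Then*
$$\log\frac{d\mathbb P_h}{d\mathbb P_0}=\sqrt N\operatorname{tr}(h^\top\Gamma)-\frac v2+o_P(1).$$
*The statistic $\operatorname{tr}(\Gamma^\top J_I^{-1}\Gamma J_O^{-1})$ is asymptotically chi-square with $(Q_I-1)(Q_O-1)$ degrees of freedom under $\mathbb P_0$. Under $\mathbb P_h$ it is asymptotically noncentral chi-square, with noncentrality $v$ given $(J_I,J_O)$.*

If the blocks were observed, the Fisher information for $h$ would be $N$ times the identity. Case 1 shows that it is in fact $N\,J_I\otimes J_O$. This is the exact correction for the uncertainty in the two clusterings. The proof is in Appendix D.

## 4 Illustration on two-block networks

Let each level have two equally likely blocks $\pm1$, with $\alpha^L_{kl}=d_L(1+\lambda_Lkl)$ and $s_L=d_L\lambda_L^2$. An individual has the block of their organization with probability $(1+\rho)/2$. Recovery is impossible for $s_L<1$ (Mossel et al., 2015) and possible for $s_L>1$ (Massoulié, 2014; Mossel et al., 2018). A level is thus hidden in the first case and, by Proposition 1, visible in the second.

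If both levels are hidden and $\sum_jm_j^2=O(N)$, then $\rho_*$ is of constant order and Theorem 1 does not say whether a given $\rho$ is detectable. The next result does.

**Theorem 3.** *Let $s_I,s_O<1$ and fix $\rho$. Suppose that the empirical law of the sizes converges, together with its second moment, to that of a variable $m$ with $\mathbb Em^2<\infty$. Put*
$$\kappa=\rho^4\,\frac{s_I}{1-s_I}\left(\frac{\mathbb E[m(m-1)]}{\mathbb Em}+\frac{s_O}{1-s_O}\,\mathbb Em\right).$$
*A test of independence whose two error probabilities tend to zero exists if and only if $\kappa\ge1$.*

The proof is in Appendix E. For example, take one-member organizations and $s_I=s_O=0.8$. Each network is then contiguous to an Erdős–Rényi graph. Their dependence can nevertheless be detected consistently exactly when $\rho\ge1/2$.

Heavy tails remove the threshold. If $m_j=\lceil(M/j)^{1/\beta}\rceil$ with $1<\beta<2$, Theorem 1 gives $\rho_*\asymp N^{-(2-\beta)/(4\beta)}$ for two hidden levels. Every fixed dependence is then detectable.

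## 5 Discussion

Dependence between levels can be established without recovering the blocks of either, and Theorem 1 gives the cost of each hidden level. Its proof also carries a warning for applications. When $O$ is hidden and organizations are large, the optimal rate is attained by $V^2$, which ignores $X^O$. A rejection then rests on the similarity of colleagues, which the MLVSBM attributes entirely to the blocks of the organizations.

We do not treat levels exactly at their critical density, singular connectivity matrices, or levels where only a coarsening of the blocks can be recovered. The sharp threshold for two hidden levels is proved only for two symmetric blocks. Finally, the general routine behind Proposition 1 uses the parameters and takes exponential time. Where recovery is possible but believed to be computationally hard, we expect efficient tests to be limited to the hidden rate, but we do not prove this.

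## A Proof of Proposition 1

**Notations.** In all appendices, $\langle\cdot\rangle$ averages over independent draws from the posterior. The true blocks and one such draw have the same joint law as two draws. The *overlap* of $z$ and $z'$ is
$$R=\frac1n\sum_u\phi(z_u)\phi(z'_u)^\top.$$
We use two elementary facts.

- Toggling one link multiplies the conditional likelihoods of all block vectors by factors with bounded ratios.
- After a relabeling of the nodes, two typical block vectors differ in $o(n)$ places. Their graphs can then be coupled to differ in $o_P(n)$ links.

**Splitting.** Split the links at random into a graph $X_0$ with parameter $c'\alpha$ and $Q+1$ graphs with parameter $\eta\alpha$, where $\eta=(c-c')/(Q+1)$. Given the blocks, their joint density with respect to independent graphs is at most $(1+O(1/n))^{\#\text{links}}$. This is bounded in probability, so we may treat them as independent.

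**A list of candidates.** Cauchy–Schwarz gives
$$\mathbb E\|r(\widehat S)\|^2=\frac1{n^2}\mathbb E\sum_{u,w\in\widehat S}\langle\phi(z_u)^\top\phi(z_w)\rangle\le\big(\mathbb E\langle\|R\|^2\rangle\big)^{1/2}.$$
Consider the confusion matrix between the truth and a posterior draw given $X_0$. For some $\varepsilon>0$, each of its limit laws has a support point $C_0$ whose overlap has norm at least $\varepsilon$. The routine will depend on $\varepsilon$ but not on $C_0$, so we may work along a subsequence where this law converges.

Let $\mathcal N$ be a neighborhood of $C_0$. For some typical $z^0$, given $Z=z^0$, the quantity
$$\log\langle\mathbf 1\{C(z^0,z')\in\mathcal N\}\rangle$$
is bounded below with probability bounded below. Toggling a link changes it by $O(1)$, so its variance is $O(n)$ by Efron–Stein. It is therefore $O_P(\sqrt n)$.

By the coupling above, given any typical $z$, the posterior mass of $\{z':C(z,z')\text{ is near }C_0\}$ is $e^{-o_P(n)}$. The same holds after permuting the rows of $C_0$ by a symmetry. Draw $e^{\delta n}$ posterior samples, with $\delta>0$ fixed. With high probability they contain a tuple, indexed by the symmetries, whose confusion matrices are within $o(1)$ of these permuted copies of $C_0$. Regard each tuple as a single clustering.

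**Refinement.** For a confusion matrix $C$, let $\mathcal V(C)$ be the span of the functions $k\mapsto C_{ky}/\pi_k$. In any limit, the space of the good tuple contains a space $\mathcal V_0$ that is invariant under symmetries and contains a nonconstant function.

Refine a clustering using one fresh graph: append to $Y_u$ the number of neighbors of $u$ in each class, capped at $Q$. For a node of block $k$, the uncapped counts are asymptotically independent Poisson variables with means $\mu_{ky}=\eta(\alpha C)_{ky}$. The new confusion matrix is thus a continuous function of the old one, up to $o_P(1)$. The new space contains the old one and all the functions
$$k\mapsto e^{-\sum_y\mu_{ky}}\prod_y\mu_{ky}^{b_y},\qquad 0\le b_y<Q.$$
By polynomial interpolation, it contains the unital algebra generated by $\mathsf P\mathcal V(C)$, where $\mathsf P=\alpha\operatorname{diag}(\pi)$.

The sequence $\mathcal V_{j+1}=\mathcal V_j+\operatorname{alg}(\mathsf P\mathcal V_j)$ stabilizes within $Q$ steps at some $\mathcal V$. Since $\mathsf P$ is invertible, $\mathsf P\mathcal V=\mathcal V$, and $\mathcal V$ is an algebra. It therefore consists of the functions constant on the classes of an invariant equitable partition with more than one class. By hypothesis, $\mathcal V=\mathbb R^Q$.

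After $Q$ refinements, the good tuple has a confusion matrix of rank $Q$ in the limit. By compactness, its $Q$-th singular value is bounded below uniformly over $C_0$ and $\delta$.

**Selection.** Refine every tuple in this way. In the last fresh graph, the matrix of link counts between classes, divided by $n$, estimates $\eta C^\top\alpha C$ to any fixed precision with exponentially small failure probability. For small $\delta$ this holds for all of the at most $e^{Q!\delta n}$ tuples at once. Select the tuple maximizing the $Q$-th singular value of this estimate. As $\alpha$ is invertible, the $Q$-th singular value of its confusion matrix is bounded below. This proves visibility.

For the last assertion, extract a subsequence along which $\sup_{\widehat S}\mathbb E\|r(\widehat S)\|$ converges for every rational $c$. Let $c_*$ be the infimum of the rationals giving a positive limit. It is zero if the degrees are unequal, and finite otherwise by the theorem of Abbe and Sandon. ∎

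## B Details on a hidden level

Fix a hidden level. Let $\mathbb Q$ be the Erdős–Rényi law with link probability $d/n$, and $\mathcal L_z$ the density of the graph given blocks $z$. Put $b(k,l)=\phi(k)^\top\Lambda\phi(l)$. Then
$$\mathcal K(z,z'):=\mathbb E_{\mathbb Q}[\mathcal L_z\mathcal L_{z'}]=\prod_{u<w}\Big(1+\frac d{n-d}\,b(z_u,z_w)\,b(z'_u,z'_w)\Big).$$
Expanding the logarithm gives
$$\log\mathcal K=\frac{n^2}{2(n-d)}\sum_{a,a'}d\lambda_a\lambda_{a'}R_{aa'}^2+e_n.\tag{B.1}$$
The remainder $e_n$ is bounded. It tends to $-\frac d2(\operatorname{tr}\Lambda)^2-\frac{d^2}4(\operatorname{tr}\Lambda^2)^2$ when the empirical law of $(z_u,z'_u)$ tends to $\pi\otimes\pi$.

Let $\mathcal L$ be the average of $\mathcal L_z$ under any prior, and $\mathcal B$ a set of pairs. Then $\mathbb E_{\mathbb Q}[\mathcal L^2\langle\mathbf 1_{\mathcal B}\rangle]=\mathbb E[\mathcal K;\mathcal B]$, where $z,z'$ are independent draws from the prior. If two posterior draws lie in $\mathcal B$ with probability tending to one, there are therefore events $G$, of probability tending to one under the model, such that
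$$\mathbb E_{\mathbb Q}[\mathcal L^2;G]\le(1+o(1))\,\mathbb E[\mathcal K;\mathcal B].\tag{B.2}$$
This argument applies to any mixture of densities.

The first lemma says that subexponential side information cannot reveal a hidden level.

**Lemma 1.** *Let $(Z,Y)$ have density $g$ with respect to $\pi^{\otimes n}\otimes\nu$, for some probability $\nu$, with $\log^+g(Z,Y)=o_P(n)$. Given $(Z,Y)$, let $X$ be the block model graph with blocks $Z$. Then the overlap of two posterior draws given $(X,Y)$ tends to zero in probability.*

*Proof.* Take $c>1$ from the definition of a hidden level. Generate $X^+$ with parameter $c\alpha$, and obtain $X$ by keeping each link with probability $1/c$. Let $X'$ consist of the discarded links. Let $\mathcal L^+$ be the density of the model $(\pi,c\alpha)$ with respect to the Erdős–Rényi law $\mathbb Q^+$ of mean degree $cd$.

In that model the overlap vanishes, as one sees by taking for $\widehat S$ the classes of a posterior draw. Apply (B.1) and (B.2) with $\mathcal B=\{\|R\|\le\varepsilon\}$. They give $\mathbb E[\mathcal L^+;G]\le Ce^{C\varepsilon^2n}$ under the model, for every $\varepsilon$. Hence $\log^+\mathcal L^+=o_P(n)$.

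The same holds under the law in the lemma. Indeed, $Z$ is typical in probability by the bound on $g$, and $\log\mathcal L^+$ is invariant under relabeling and Lipschitz in the links.

It suffices to prove $r(S)\to0$ for every set $S=S(X,Y)$, with any randomization included in $Y$. Let $f$ be the fraction of nodes with no $X'$-neighbor in $S$. Conditioning on $(Z,X,Y)$ gives
$$f=\sum_k\pi_k\exp\Big(-(c-1)d\big[\,|S|/n+\phi(k)^\top\Lambda r(S)\big]\Big)+o_P(1).$$
Suppose that $\|r(S)\|\ge\varepsilon$ with probability at least $\varepsilon$ along a subsequence. Since $\Lambda$ is invertible and the exponential is strictly convex, there is $\zeta>0$ such that, for every $\delta>0$, the event
$$\mathcal E=\big\{f\ge e^{-(c-1)d|S|/n}+\zeta,\quad |X|\le n^{3/2},\quad\mathcal L^+\le e^{\delta n}\big\}$$
has probability at least $\varepsilon-o(1)$.

Under $\mathbb Q^+\otimes\nu$, condition on $(X,Y)$ with $|X|\le n^{3/2}$. Then $f$ has mean $e^{-(c-1)d|S|/n}+o(1)$. Moreover, $nf$ is a $2$-Lipschitz function of independent indicators whose means sum to $O(n)$. The Bernstein form of the bounded differences inequality (McDiarmid, 1998) gives $(\mathbb Q^+\otimes\nu)(\mathcal E)\le e^{-c_1n}$, with $c_1>0$ independent of $\delta$. Two changes of measure yield
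$$\mathbb P(\mathcal E,\ g\le e^{\delta n})\le e^{(2\delta-c_1)n}.$$
This is a contradiction for $\delta<c_1/2$. ∎

Write $\pi_\theta(k)=\pi_k(1+\phi(k)^\top\theta)$, and
$$\Pi=\exp\Big(\sum_{k\ge3}\frac{d^k(\operatorname{tr}\Lambda^k)^2}{2k}\Big).$$

**Lemma 2.** *Let $z_u\sim\pi_{\theta_u}$ and $z'_u\sim\pi_{\theta'_u}$ be all independent, with $\max_u(\|\theta_u\|+\|\theta'_u\|)\to0$. Put $S=n^{-1/2}\sum_u\theta_u\theta_u'^\top$. There are $\varepsilon>0$, $p>1$ and $C$, depending only on $(\pi,\alpha)$, such that for large $n$*
$$\mathbb E[\mathcal K^p;\|R\|\le\varepsilon]\le Ce^{C\|S\|^2}.$$
*If $S$ is bounded, then $\mathbb E[\mathcal K;\|R\|\le\varepsilon]=\Pi\,e^{\chi(S)/2}+o(1)$.*

*Proof.* The matrix $W=\sqrt nR-S$ is a normalized sum of bounded, independent, centered terms, with covariance tending to the identity. Choose $ps<s'<s''<1$. Bernstein's inequality over a finite net of directions gives, for small $\varepsilon$,
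$$\mathbb P(\|W\|>t)\le Ce^{-s''t^2/2}\qquad\text{for }t\le2\varepsilon\sqrt n.$$
By (B.1), $p\log\mathcal K\le s'\|W\|^2/2+C\|S\|^2+C$. Also $\|R\|\le\varepsilon$ implies $\|W\|\le2\varepsilon\sqrt n$, because $\|S\|=o(\sqrt n)$. This proves the bound.

If $S$ is bounded, the bound gives uniform integrability, and $W$ tends in law to a standard Gaussian matrix. Apply to each entry in (B.1) the formula
$$\mathbb Ee^{x(\xi+y)^2/2}=(1-x)^{-1/2}e^{xy^2/(2(1-x))}.$$
The limit of $e_n$ cancels the terms $k=1,2$ in the expansion of $-\frac12\sum_{a,a'}\log(1-d\lambda_a\lambda_{a'})$, which leaves $\log\Pi$. ∎

The next lemma is the form of small subgraph conditioning that we need.

**Lemma 3.** *Let $\mathcal L_n=d\mathbb P_n/d\mathbb Q_n$. Suppose $\mathbb P_n(G_n)\to1$ and $\limsup\mathbb E_{\mathbb Q_n}[\mathcal L_n^2;G_n]\le B_0$. Suppose that, for each $K$, a statistic $H_K$ converges in law under both sequences, with a continuous limiting likelihood ratio $f_K$ whose second moment tends to $B_0$ as $K\to\infty$. Then*
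$$\mathbb E_{\mathbb Q_n}\big|\mathcal L_n-f_K(H_K)\wedge B\big|\to0$$
*as $n\to\infty$, then $B\to\infty$, then $K\to\infty$.*

*Proof.* Expanding the square, the upper limit of $\mathbb E_{\mathbb Q_n}(\mathcal L_n\mathbf 1_{G_n}-f_K\wedge B)^2$ is at most
$$B_0-2\mathbb E[f_K(f_K\wedge B)]+\mathbb E(f_K\wedge B)^2.$$
This tends to zero. Also $\mathbb E_{\mathbb Q_n}[\mathcal L_n;G_n^c]\to0$. ∎

Given typical blocks, the numbers of cycles of lengths $k=3,\dots,K$ converge, in law and in moments, to independent Poisson variables with means $d^k(1+\operatorname{tr}\Lambda^k)/(2k)$ (Bollobás et al., 2007; Banks et al., 2016). Under $\mathbb Q$ the means are $d^k/(2k)$. For these statistics, $\mathbb Ef_K^2\to\Pi$.

## C Proof of Theorem 1

### Lower bound

Since $\rho_*\le1$, we have $\rho\to0$. Replace the graph of each visible level by its true blocks. This can only increase total variation.

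Let $\mathbb Q$ make the two levels independent, with an Erdős–Rényi graph at each hidden level and independent $\pi^L$-distributed blocks at each revealed level. Put $\Pi_L=1$ for a revealed level. We apply Lemma 3 to $\mathcal L=d\mathbb P_h/d\mathbb Q$ with $B_0=\Pi_I\Pi_O$.

**Overlaps vanish at hidden levels.** The pair $(Z^I,Z^O)$ has density at most $(1+C\rho)^N=e^{o(N)}$ with respect to its null law. If $I$ is hidden, Lemma 1 therefore applies with $Y=Z^O$ or $Y=X^O$.

Now let $O$ be hidden. Let $g$ be the density of the data of level $I$ given $Z^O$, with respect to $\mathbb Q$.

- If $I$ is revealed, then $\mathbb E_hg\le e^{CN\rho^2}$, and $N\rho^2=o(\sqrt{M_*})$.
- If $I$ is hidden, use the previous paragraph with $Y=Z^O$, then (B.2) and Lemma 2. They give $\mathbb E_h[g;G]\le Ce^{CN\rho^4}$ with $\mathbb P_h(G)\to1$. Here $N\rho^4=o(M_*)$.

In both cases $\log^+g=o_P(M)$, and Lemma 1 applies to level $O$.

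**The second moment.** By (B.2), it suffices to bound $\mathbb E[\mathcal K_I\mathcal K_O]$ on the event that the overlaps at hidden levels have norm at most $\varepsilon$. Let $\tau,\tau'$ be the two copies of $Z^O$. If $O$ is hidden, they are independent. If $O$ is revealed, they coincide and $\mathcal K_O=1$. Put
$$\theta_i=h\psi(\tau_{A(i)}),\qquad\theta_i'=h\psi(\tau'_{A(i)}),\qquad D=\sum_jm_j\psi(\tau_j)\psi(\tau'_j)^\top,$$
so that $\sum_i\theta_i\theta_i'^\top=hDh^\top$.

If $O$ is revealed, $\|D\|/(Nq_O)$ is bounded. If $O$ is hidden, it is uniformly sub-Gaussian by Hoeffding's inequality, because $Nq_O=(\sum_jm_j^2)^{1/2}$. In all four regimes, the variable
$$\Delta=q_I\rho^2\|D\|=(\rho/\rho_*)^2\,\frac{\|D\|}{Nq_O}$$
thus satisfies $\mathbb Ee^{C\Delta^2}\to1$ for every $C$.

Condition on $(\tau,\tau')$. If $I$ is revealed, then $\mathcal K_I=\prod_i(1+\theta_i^\top\theta'_i)\le e^\Delta$. If $I$ is hidden, Lemma 2 applies with $\|S\|\le\Delta$. In either case, the truncated conditional mean of $\mathcal K_I$ is at most $\Pi_I+o_P(1)$, and is always at most $Ce^{C\Delta^2}$.

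By Lemma 2, the truncated $\mathcal K_O$ is bounded in $L^p$ and its mean tends to $\Pi_O$. Hölder's inequality gives
$$\limsup\mathbb E_{\mathbb Q}[\mathcal L^2;G]\le\Pi_I\Pi_O.$$

**Conclusion.** By A1, both block vectors are typical in probability. The cycle counts of the hidden levels therefore have the same joint limit under $\mathbb P_h$ and $\mathbb P_0$. The argument above also covers $h=0$. By Lemma 3, the two densities are approximated in $L^1(\mathbb Q)$ by the same function of these counts. Their $L^1$ distance tends to zero.

### Upper bound

We may argue along subsequences. Write $a\gtrsim b$ if $a/b$ is bounded below by a positive constant with probability arbitrarily close to one. Put $x=Nq_O$. The hypothesis is $q_I\rho^2x\to\infty$, so $\rho^2x\to\infty$.

Let $y$ be the matrix with rows $\psi(Z^O_{A(i)})^\top$, and $F$ the matrix with rows $\phi(Z^I_i)^\top$.

**Step 1: choice of $V$.** We find $V\in\{V^1,V^2,V^3\}$ and a scale $g$ such that the row sums $r=V\mathbf 1$ satisfy
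$$\lambda_{\min}(y^\top Vy)\gtrsim g,\quad\|r\|_1=O_P(g),\quad\|r\|=O_P(g/\sqrt x),\quad\|V\|=O_P(g/x).\tag{C.1}$$

*If $O$ is visible,* take $V^1$ and $g=N^2$. The three upper bounds are immediate. Organizations are exchangeable, so weighting them by $m_j/N$ changes their confusion matrix by $O_P(M_*^{-1/2})$. Visibility then gives the lower bound.

*If $O$ is hidden and $\sum_jm_j^2/N\to\infty$,* take $V^2$ and $g=x^2=\sum_jm_j^2$. The upper bounds follow from $\sum_jm_j^3\le g^{3/2}$. We have
$$y^\top Vy=\sum_jm_j(m_j-1)\,\psi(Z^O_j)\psi(Z^O_j)^\top.$$
Order the organizations by decreasing size. For large fixed $j_0$, with probability close to one, each block $l$ has frequency at least $\pi^O_l/2$ in every initial segment of length at least $j_0$. Summation by parts then bounds the smallest eigenvalue below by $\frac12\sum_{j\ge j_0}m_j(m_j-1)$. This is of order $g$ by A2.

*If $O$ is hidden and $\sum_jm_j^2=O(N)$,* then $M\asymp N\asymp x^2$. Take $V^3$ and $g=M$. The law of large numbers for paths of length two gives $y^\top Vy/M\to d_O^2\Lambda_O^2$, which is positive definite. The expectations of $\|r\|_1$, $\|r\|^2$ and $\|V\|^2$ are $O(M)$, since these quantities count connected subgraphs of bounded size.

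**Step 2: centering.** For $i\ne i'$ we have $\widetilde V_{ii'}=V_{ii'}-a_i-a_{i'}$, where
$$a_i=\frac{r_i}{N-2}-\frac{\|r\|_1}{2(N-1)(N-2)}.$$
Here $\|a\|_1=O_P(g/N)$, and $\|\mathbf 1^\top y\|=o_P(N)$ by A1. Hence $y^\top\widetilde Vy=y^\top Vy+o_P(g)$. Row $i$ of $\widetilde Vy$ is $O(r_i+\|r\|_1/N)$, so $\|\widetilde Vy\|\le C\|r\|$. Finally, $\|\widetilde V\|\le\|V\|$.

**Step 3: the blocks of the individuals.** Given level $O$, the rows of $F-yh^\top$ are independent, centered and bounded. Since $\widetilde V$ has zero diagonal, both $\widetilde VF$ and $F^\top\widetilde VF-hy^\top\widetilde Vyh^\top$ have norm $O_P(\rho\|\widetilde Vy\|+\|\widetilde V\|)$. By (C.1) and $\rho^2x\to\infty$, this is $o_P(\rho^2g)$.

For every random symmetric $B$ with eigenvalues in a fixed compact subset of $(0,\infty)$, we obtain
$$\operatorname{tr}(BF^\top\widetilde VF)\gtrsim\rho^2g,\qquad\|\widetilde VF\|=o_P(\rho^2g).\tag{C.2}$$

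**Step 4: the case where $I$ is visible.** Write $U^1_{ii'}=e_i^\top e_{i'}$, where $e_i$ is the indicator vector of the cluster of $i$. Condition on $Z^I$, on the confusion matrix and on level $O$. The $e_i$ are then uniformly arranged within each block. Write
$$e_i=e+E^\top\phi(Z_i^I)+\varepsilon_i,$$
where the $\varepsilon_i$ sum to zero in each block. By visibility, $B=EE^\top$ is admissible in (C.2) with high probability. As $\widetilde V\mathbf 1=0$,
$$\operatorname{tr}(U^1\widetilde V)=\operatorname{tr}(BF^\top\widetilde VF)+2\sum_i(\widetilde VF)_iE\varepsilon_i+\sum_{i\ne i'}\widetilde V_{ii'}\varepsilon_i^\top\varepsilon_{i'}.$$
The middle term is $O_P(\|\widetilde VF\|)$.

In sampling without replacement, a product of four bounded centered factors in which $k$ indices occur exactly once has mean $O(N^{-k/2})$. By Cauchy–Schwarz, the last term therefore has second moment $O(\|\widetilde V\|^2)$. Since $\|U^1\|\le N$,
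$$t(U^1,V)\gtrsim\rho^2g/\|V\|\gtrsim\rho^2x\to\infty.$$

**Step 5: the case where $I$ is hidden.** Write $X^I=\bar X+\mathcal Z$, where $\bar X$ is the conditional mean given the blocks. Off the diagonal, $U^2=(X^I)^2$.

The off-diagonal entries of $N\bar X^2$ depend only on the two blocks involved. Their part bilinear in the contrasts has matrix $B=d_I^2\Lambda_I^2+o_P(1)$, and $\widetilde V$ annihilates the other parts.

The operator norm of $\bar X$ is bounded, so $\operatorname{tr}(\mathcal Z\bar X\widetilde V)$ is centered with variance $O(\|\widetilde V\|^2/N)$. The same holds for $\operatorname{tr}(\mathcal Z^2\widetilde V)$, because distinct paths of length two give orthogonal terms. Thus
$$N\operatorname{tr}(U^2\widetilde V)=\operatorname{tr}(BF^\top\widetilde VF)+O_P(\sqrt N\,g/x)\gtrsim\rho^2g.$$
Since $\|U^2\|=O_P(\sqrt N)$, we conclude that $t(U^2,V)\gtrsim\rho^2x/\sqrt N\to\infty$. ∎

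## D Proof of Theorem 2

We first compute the likelihood ratio with the blocks of the regular levels revealed, then average over their posterior. Whenever needed, we pass to subsequences along which bounded quantities converge.

**Lemma 4.** *At a hidden level, let $\ell(\theta)$ be the log-likelihood ratio of the graph with independent blocks $Z_u\sim\pi_{\theta_u}$, against $\theta=0$. Take finitely many deterministic arrays $\theta^a$ with $\max_u\|\theta^a_u\|=O(n^{-1/4})$ and $n^{-1}\sum_u\theta^a_u=o(n^{-1/4})$. Under $\theta=0$, the $\ell(\theta^a)$ are asymptotically jointly Gaussian, with covariances*
$$\tfrac12\chi\Big(n^{-1/2}\sum_u\theta^a_u\theta_u^{b\top}\Big)$$
*and means equal to minus half their variances.*

*Proof.* Let $\vartheta$ be $\theta$ minus its average. Let $W_K(\theta)$ be the sum of $\vartheta_u^\top\Lambda^k\vartheta_w$ over the unoriented simple paths of the graph, where $k\in\{1,\dots,K\}$ is the length and $u,w$ are the endpoints. Each weight is $O(n^{-1/2})$. We study $W_K$ under $\mathbb Q$, under $\theta=0$ and under $\theta$.

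*Cumulants.* A joint cumulant of subgraph indicators vanishes unless their union is connected. It is $O(n^{-e})$ if the union has $e$ links. Hence cumulants of order $j$ of the $W_K$ are $O(n^{1-j/2})$. Mixed cumulants with cycle counts tend to zero, because the union then has at least as many links as nodes. The $W_K$ are therefore asymptotically Gaussian and independent of the cycle counts.

*Covariances.* Only pairs of paths whose union is a tree matter. The covariance of their indicators is $n^{-e}(c+O(n^{-1/4}))$, where $c$ depends only on their pattern. If some endpoint is not shared, the weighted sum is $o(1)$, since $\sum_u\vartheta_u=0$. Otherwise the paths coincide, and $c=d^k$. With $S=n^{-1/2}\sum_u\theta_u\theta_u'^\top$, the covariance of $W_K(\theta)$ and $W_K(\theta')$ is thus
$$\tfrac12\sum_{k\le K}\sum_{a,a'}(d\lambda_a\lambda_{a'})^kS_{aa'}^2+o(1).$$
Write $v_K$ for its limit when $\theta'=\theta$.

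*Means.* Under $\theta$, a given path $u_0,\dots,u_k$ is present with probability
$$(d/n)^k\Big(1+\sum_{i<j}\theta_{u_i}^\top\Lambda^{j-i}\theta_{u_j}+O(n^{-3/4})\Big).$$
After weighting, only the term $(i,j)=(0,k)$ survives. The mean is $v_K+o(1)$. Under the other two laws it is $o(1)$.

The limiting likelihood ratio of the cycle counts and $W_K$, for $\theta$ against $\mathbb Q$, is consequently $f_Ke^{W_K-v_K/2}$. Its second moment tends to $\Pi e^{\chi(S)/2}$ as $K\to\infty$. This matches the bound given by Lemma 1, (B.2) and Lemma 2.

Apply Lemma 3 to $\theta$ and to $0$, and divide. The law for $\theta=0$ is contiguous to $\mathbb Q$, and under that law its density is bounded below in probability. We obtain $\ell(\theta)-W_K(\theta)+v_K/2\to0$ in probability as $n\to\infty$ and then $K\to\infty$. ∎

**Lemma 5.** *At a regular level, $\mathbb E\|\operatorname{Cov}(\phi(Z_1),\phi(Z_2)\mid X)\|\to0$.*

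*Proof.* Consider triples $(z,x,e)$, where $e=\{u,w\}$ is not a link of the graph $x$. Give them a probability $\mu$ proportional to
$$n\,\mathbb P(z,x+e)=\mathbb P(z,x)\,\beta_e(z),\qquad\beta_e(z)=\frac{\alpha_{z_uz_w}}{1-\alpha_{z_uz_w}/n}.$$
Both $\sum_{e\notin x}\beta_e(z)$ and the number of links concentrate around their means. Under $\mu$, the laws of $(z,x)$ and $(z,x+e)$ are therefore within $o(1)$ of $\mathbb P$ in total variation.

Put $f(x)=\mathbb E[\phi(Z_1)\mid X=x]$. Under $\mu$, the conditional mean of $\phi(z_1)$ given $(x,e)$ is $f(x+e)$. Hence
$$\mathbb E_\mu\|f(x+e)-f(x)\|^2=\mathbb E_\mu\|\phi(z_1)-f(x)\|^2-\mathbb E_\mu\|\phi(z_1)-f(x+e)\|^2\to0.$$
Since $f(x+e)-f(x)=\operatorname{Cov}(\phi(Z_1),\beta_e\mid x)/\langle\beta_e\rangle$, we get
$$\frac1{n^2}\sum_{u,w}\mathbb E\big\|\operatorname{Cov}(\phi(Z_1),\alpha_{Z_uZ_w}\mid X)\big\|\to0.$$
Now sum only over the nodes $w$ of degree $j$, a set determined by $X$. The law of large numbers gives
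$$\frac1n\sum_{w:\deg w=j}\alpha_{kZ_w}\to g_j(k):=\sum_l\alpha_{kl}\pi_le^{-d_l}d_l^j/j!.$$
Thus $\mathbb E\|\operatorname{Cov}(\phi(Z_1),g_j(Z_2)\mid X)\|\to0$. The functions $g_0,\dots,g_{Q-1}$ span $\mathbb R^Q$, because $\alpha$ is invertible and the $d_l$ are distinct. ∎

By Lemma 5 and Chebyshev's inequality, the overlap of two distinct posterior draws is $J+o_P(1)$. So is the overlap of a draw with the posterior means. By exchangeability and A1, this remains true when organizations have weights $m_j/N$.

Moreover, $\lambda_{\min}(J)$ is bounded below with high probability. Indeed, the vectors $n^{-1}\sum_{u:\deg u=j}\bar\phi_u$, for $j<Q$, converge to a spanning family, and Cauchy–Schwarz applies.

**Averaging.** Let $\ell$ be the log-likelihood ratio with the regular levels revealed. Then $d\mathbb P_h/d\mathbb P_0=\langle e^\ell\rangle$, for the null posterior. Let $\ell^1,\ell^2,\dots$ correspond to independent draws. We show below that any finitely many of them converge, jointly with the matrices $J$, to
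$$\sqrt v\,\xi+\sqrt{v_0-v}\,\xi_a-v_0/2.\tag{D.1}$$
Here $v_0$ is $v$ with each $J$ replaced by the identity, and $\xi,\xi_1,\xi_2,\dots$ are independent standard normals, independent of the $J$.

Given (D.1), all moments of $\langle e^\ell\wedge B\rangle$ converge. Also
$$\mathbb E_0\langle(e^\ell-B)_+\rangle=1-\mathbb E_0[e^\ell\wedge B],$$
and the limit of the right side tends to zero as $B\to\infty$. Hence $\langle e^\ell\rangle$ converges in law to $e^{\sqrt v\xi-v/2}$. The smallest sum of errors is $\mathbb E_0\min(1,\langle e^\ell\rangle)$, which gives the stated formula. It remains to prove (D.1).

**Case 1.** For blocks $(\sigma,\tau)$ of the two levels,
$$\ell=\sum_i\phi(\sigma_i)^\top h\,\psi(\tau_{A(i)})-N\rho^2/2+o_P(1).$$
Under $\mathbb P_0$, we may apply a uniform permutation to level $I$ together with its posterior draws. The sums above and the entries of $\Gamma$ become linear permutation statistics with terms $O(N^{-1/2})$. They are asymptotically jointly Gaussian by Hoeffding (1951).

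Their permutation means vanish in the limit, since the averages at level $I$ are $O_P(N^{-1/2})$ and the weighted averages at level $O$ are $o_P(1)$. Their covariances are tensor products of overlaps. This gives (D.1) jointly with $\Gamma$, where $\Gamma$ has covariance $J_I\otimes J_O$ and $\sqrt v\,\xi$ is the limit of $\sqrt N\operatorname{tr}(h^\top\Gamma)$.

Carrying out the averaging jointly with $\Gamma$ gives the expansion. The chi-square limits follow, using Le Cam's third lemma under $\mathbb P_h$.

**Case 2.** Condition on level $O$ and its posterior draws $\tau^a$. Apply Lemma 4 with $\theta^a_i=h\psi(\tau^a_{A(i)})$. The condition on the average holds by A1. For $a\ne b$,
$$N^{-1/2}\sum_i\theta_i^a\theta_i^{b\top}=\sqrt N\,hJ_Oh^\top+o_P(1).$$
For $a=b$, the identity replaces $J_O$. This proves (D.1).

**Case 3.** Here $M\asymp N$ and $\rho=O(N^{-1/4})$. Write $\ell=\ell_1+\ell_2$, where $\ell_1$ concerns $\sigma=Z^I$ and $\ell_2$ concerns $X^O$ given $\sigma$. Put $w_i=h^\top\phi(\sigma_i)$. Expanding the factor of each organization gives
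$$\ell_1=\sum_{i<i':\,A(i)=A(i')}w_i^\top w_{i'}-\tfrac14\sum_jm_j(m_j-1)\|h^\top h\|^2+o_P(1).$$
The omitted multilinear terms are centered, with total variance $O(N\rho^6)$.

Permute level $I$ uniformly and reveal the members of one organization at a time. When $k$ individuals remain, the conditional mean of the next increment is $O(\rho^2/k)$ in $L^1$, so the total drift vanishes. The increments are $O(\rho^2)$. By the martingale central limit theorem, the $\ell_1^a$ are asymptotically jointly Gaussian. Distinct draws have covariance
$$\tfrac12\sum_jm_j(m_j-1)\|h^\top J_Ih\|^2.$$

Under $\mathbb P_h$, given $\sigma$, the blocks of the organizations are independent with tilts $\theta_j=\sum_{i:A(i)=j}w_i+O(\rho^2)$. Under $\mathbb P_0$, these tilts satisfy the conditions of Lemma 4 in probability, and for $a\ne b$
$$M^{-1/2}\sum_j\theta_j^a\theta_j^{b\top}=NM^{-1/2}\,h^\top J_Ih+o_P(1).$$
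Apply that lemma conditionally on level $I$ and its draws. The $\ell_2^a$ are asymptotically Gaussian and, given $J_I$, independent of the $\ell_1^a$. Adding the covariances proves (D.1). ∎

## E Proof of Theorem 3

Let $\mathbb Q$ be the law of two independent Erdős–Rényi graphs with mean degrees $d_I$ and $d_O$.

**The case $\kappa<1$.** Take independent copies $(\sigma,\tau)$ and $(\sigma',\tau')$ of the blocks. Put
$$W_I=N^{-1/2}\sum_i\sigma_i\sigma'_i,\qquad W_O=M^{-1/2}\sum_j\tau_j\tau'_j.$$
By (B.1),
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P_h}{d\mathbb Q}\Big)^2\le C\,\mathbb E\exp\Big(\frac{1+o(1)}2\,(s_IW_I^2+s_OW_O^2)\Big).\tag{E.1}$$
Given $\tau_j\tau_j'$, the products $\sigma_i\sigma_i'$ in organization $j$ are independent with mean $\rho^2\tau_j\tau_j'$. Define $\beta$ by $\tanh\beta=\rho^2\tanh b$. For an organization of size $m$,
$$\mathbb E\exp\Big(a\tau_j\tau_j'+b\sum_{i:A(i)=j}\sigma_i\sigma_i'\Big)=\Big(\frac{\cosh b}{\cosh\beta}\Big)^m\cosh(a+m\beta).$$
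We have $|\beta|\le\rho^2|b|$ and $\log\cosh b-\log\cosh\beta\le(b^2-\beta^2)/2$. The logarithm of the right side is thus at most
$$\tfrac12\big[a^2+2m\rho^2|ab|+(m+m(m-1)\rho^4)\,b^2\big].$$
This is an instance of an inequality of Newman (1975).

Linearize both squares in (E.1) with a standard Gaussian pair $\xi$, and let $|\xi|$ be the vector of its absolute values. The bound becomes $C\,\mathbb E\exp(|\xi|^\top(\mathsf M+o(1))|\xi|/2)$, where
$$\mathsf M=\begin{pmatrix}s_I\big(1+\rho^4\,\mathbb E[m(m-1)]/\mathbb Em\big)&\rho^2\sqrt{s_Is_O\,\mathbb Em}\\ \rho^2\sqrt{s_Is_O\,\mathbb Em}&s_O\end{pmatrix}.$$
We have $s_O<1$ and $\det(\mathrm{Id}-\mathsf M)=(1-s_I)(1-s_O)(1-\kappa)>0$. So $\mathrm{Id}-\mathsf M$ is positive definite, and the second moment is bounded.

Hence $\mathbb P_h$ is contiguous to $\mathbb Q$. For $s_L<1$, each single-level model is mutually contiguous with its Erdős–Rényi law (Mossel et al., 2015). Thus $\mathbb P_h$ is contiguous to $\mathbb P_0$, and no consistent test exists.

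**The case $\kappa\ge1$.** A *circuit of order $k\ge2$* consists of $k$ paths of potential links between individuals, arranged cyclically. The end of each path is joined to the start of the next in one of two ways:

- the two individuals are distinct colleagues; or
- their organizations are the endpoints of a path of potential links at level $O$.

Every path has at least one link, and no other coincidence of organizations is allowed. If each organization is merged with its members, the circuit becomes a cycle.

Let $Y_{\mathcal C}$ be the product of the link indicators of a circuit $\mathcal C$, each standardized under $\mathbb Q$. Put $w_{\mathcal C}=\mathbb E_hY_{\mathcal C}$. Blocks cancel along paths, and each joint contributes a correlation $\rho^2$. If $\mathcal C$ has $e_L$ links at level $L$, then
$$\mathbb E_0Y_{\mathcal C}=0,\qquad w_{\mathcal C}^2\sim\rho^{4k}(s_I/N)^{e_I}(s_O/M)^{e_O}.$$
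Let $T_K=\sum w_{\mathcal C}Y_{\mathcal C}$, summed over circuits with at most $K$ links that meet only organizations of size at most $K$. Then $\mathbb E_0T_K=0$, and $\mathbb E_hT_K=\sum w_{\mathcal C}^2$ converges to some $v_K$.

Ignoring the truncation, the factors in $\sum w_{\mathcal C}^2$ are asymptotically:

- $s_I^a/N$ for a path of $a$ links between individuals;
- $\rho^4\sum_jm_j(m_j-1)$ for a joint between colleagues;
- $\rho^4s_O^bN^2/M$ for a joint of $b$ links at level $O$.

Each circuit has $2k$ ordered descriptions. Summing over the lengths and using Fatou's lemma,
$$\liminf_{K\to\infty}v_K\ge\sum_{k\ge2}\frac{\kappa^k}{2k}=\infty.$$

It remains to bound the variance under both hypotheses, for fixed $K$. Circuits with no common organization are independent. Consider two distinct circuits that do share one, and let their union have $e$ links and $u$ organizations. After merging, the union is connected and contains two distinct cycles, so $e>u$. There are $O(N^u)$ pairs with a given pattern. Each contributes $O(N^{-e})$ to the variance, weights included. Their total is $o(1)$.

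For a single circuit, writing $z$ for the blocks at both levels and $\lambda_e$ for the parameter of the level of $e$,
$$\mathbb EY_{\mathcal C}^2=\mathbb E\prod_{e=\{u,w\}\in\mathcal C}(1+\lambda_ez_uz_w)+o(1)\le2+o(1).$$
Indeed, only the empty and the full product have nonzero mean.

The variance of $T_K$ is therefore at most $2v_K+o(1)$ under both hypotheses. By Chebyshev's inequality, rejecting when $T_K>v_K/2$ has total error at most $16/v_K+o(1)$. Letting $K$ grow slowly gives a consistent test. ∎
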